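\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\dv}{div}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\ed}{\varepsilon_{\mathrm{disc}}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Total-Variation Rates for Reverse-Time Diffusions\\
with H\"older Drift and State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the total-variation error of the exponential-integrator sampler for uniformly elliptic forward diffusions. The drift is $\gamma$-H\"older and may grow linearly. The diffusion matrix may depend on the state and is of class $C^{1+\gamma}$. The learned score need only be accurate in $L^2$, and the data need only a density and a second moment. The bound holds on every time grid, without early stopping and without hypotheses on the transition kernel. If the data density has any positive smoothness in $L^1$, a graded grid with $n$ steps gives discretization error $n^{-\min\{1,1/2+\gamma\}}$ up to logarithms. In particular, sampling with learned scores is of first order once $\gamma\ge1/2$. In dimension at least two, no choice of grid improves this exponent. On uniform grids, order one-half is sharp for data with finite Fisher information. The proof follows the ratio of the numerical density to a regularized exact density.
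\end{abstract}

\noindent\textbf{Keywords.}
Reverse-time diffusions, exponential integrators, H\"older drift, multiplicative noise, graded grids, score-based generative models.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
65C30, 60H35, 60J60.

\section{Introduction}

\subsection{Background}

A score-based generative model~\cite{ho,song} discretizes the time reversal of a noising diffusion, with an estimate in place of the unknown score. For Ornstein--Uhlenbeck (OU) noising, an $L^2$ bound on the score error suffices for convergence. Girsanov's theorem gives order one-half in total variation (TV)~\cite{chen,benton,conforti}. Finer arguments give order one, up to logarithms, for a slightly noised target~\cite{li-yan,jain-zhang,jiao}.

Nakano~\cite{nakano} treats a linear drift with a bounded Lipschitz perturbation and state-independent noise. His main theorem gives the rate $\Delta_{\max}^{1/2}$, where $\Delta_{\max}$ is the largest step. It requires finite Fisher information, an integration-by-parts hypothesis on the transition kernel, and a closure hypothesis on the score. He obtains first order for exact scores and smooth densities. He leaves open the first-order rate for learned scores, state-dependent noise, unbounded nonlinear drifts, the verification of the two hypotheses, and the sharpness of order one-half. We prove a bound that covers the first three and needs neither hypothesis, and we settle the last question up to a logarithm.

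\subsection{The class of forward dynamics}

The forward process is
\begin{equation}\label{eq:forward}
 dX_t=\big(A(t)X_t+b(t,X_t)\big)\,dt+\sigma(t,X_t)\,dW_t,
 \qquad X_0\sim\mu_{data}.
\end{equation}
The field $b$ is $\gamma$-H\"older on unit balls, uniformly over the balls, for some $\gamma\in(0,1]$. It need not be bounded. The matrix $a=\sigma\sigma^{\mathsf T}$ is uniformly elliptic with a bounded $\gamma$-H\"older gradient. The class of~\cite{nakano} is contained in the case $\gamma=1$. When $a$ depends on the state, freezing it changes the quadratic variation, so Girsanov's theorem no longer compares the sampler with the exact reversal.

\subsection{Our contribution}

\noindent\textbf{(a) Error bounds for the discrete-time sampler.}
Let $0=r_0<\dots<r_n=T$ be the grid in forward time. Put $h_j=r_j-r_{j-1}$, $\Delta_{\max}=\max_jh_j$, $\Delta_{\min}=\min_jh_j$, and
\begin{equation}\label{eq:defs}
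\begin{aligned}
 \beta&:=\min\{1,\tfrac12+\gamma\},&
 \omega(\rho)&:=\rho+\sup_{|z|\le\rho}\|p_{data}(\cdot+z)-p_{data}\|_{L^1},\\
 \LL&:=2+\log(T/\Delta_{\min}),\qquad&
 \ed&:=\max_{1\le j\le n}\Big(\frac{h_j}{r_j}\Big)^{\beta}\omega(\sqrt{r_j}).
\end{aligned}
\end{equation}
Theorem~\ref{thm:main} shows that the output law $\hat\mu$ of the sampler started from $\nu$ satisfies
\[
 D_{TV}(\mu_{data},\hat\mu)\le D_{TV}(\nu,\mu_T)+\sqrt{\Lambda_0TL_{\mathrm{rev}}}
 +(1+M_2)\,\LL^C\ed .
\]
Here $\mu_T$ is the law of $X_T$, $\Lambda_0$ bounds $a$, $L_{\mathrm{rev}}$ is the mean squared score error, and $M_2$ is the second moment of the data. Under the data and coefficient conditions of~\cite{nakano}, $\ed=O(\Delta_{\max}^{1/2})$ on every grid and $\ed=O(1/n)$ on the grid $r_j=T(j/n)^2$. In general a graded grid gives $\ed=O(n^{-\beta})$ whenever $\omega$ decays like a power. Theorem~\ref{thm:lower} gives lower bounds with the same exponents.

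\noindent\textbf{(b) Analytical mechanism.}
The ratio of the numerical density to the exact one is propagated by the \emph{forward} transition kernel, up to a one-step defect. That kernel does not involve the score. We add a small, nearly constant solution to the exact density, which makes its score globally H\"older whatever the data (Theorem~\ref{thm:score}). In the integrated defect, the leading increments of H\"older coefficients are tested against H\"older functions, so the exponent $\gamma$ is gained twice (Theorem~\ref{thm:defect}). The same estimates bound the density ratio by $2$, and this lets us insert a learned score.

\noindent\textbf{Positioning.}
Table~\ref{tab:comparison} lists the closest results. We enlarge the class of dynamics and determine the rate in $n$. We do not improve the dimension dependence known for OU noising.

\begin{table}[tb]
\centering
\caption{Closest results. Logarithmic factors are omitted.}
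\label{tab:comparison}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.16\linewidth}>{\raggedright\arraybackslash}p{.26\linewidth}>{\raggedright\arraybackslash}p{.27\linewidth}>{\raggedright\arraybackslash}p{.25\linewidth}@{}}
\hline
Work & Dynamics & Score and data & Order\\
\hline
\cite{li-yan,jain-zhang,jiao} & OU & $L^2$ score error, early stopping & $1$ in TV, explicit in $d$\\
Nakano~\cite{nakano} & linear plus bounded Lipschitz drift, additive noise & $L^2$ score error, finite Fisher information, kernel and closure hypotheses & $1/2$ in TV; $1$ for exact scores and smooth densities\\
Wu--Zhang~\cite{wu-zhang} & smooth coefficients & twice differentiable learned score & $2$ in relative entropy\\
\cite{holland,fit-men} & Euler schemes, bounded $\gamma$-H\"older drift & no score or time reversal & about $(1+\gamma)/2$, weak or density error\\
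Present work & unbounded $\gamma$-H\"older drift, state-dependent noise & $L^2$ score error, any positive $L^1$ smoothness & $\min\{1,1/2+\gamma\}$ in TV, optimal over grids\\
\hline
\end{tabular}
\end{table}

Several ingredients have precedents. Li and Yan~\cite{li-yan} handle score errors through an auxiliary chain dominated by the exact marginals. Flooring a density before forming its score is common in empirical Bayes~\cite{jiang-zhang}, and Theorem~\ref{thm:score} is a rough-coefficient analogue of Hamilton's gradient estimate~\cite{hamilton}. Representing a local error through a Kolmogorov equation goes back to~\cite{talay-tubaro,bally-talay}. Parametrix and logarithmic gradient bounds are applied to Riemannian diffusion models in~\cite{xu}. For Euler schemes, the role of the test function's regularity is studied in~\cite{jou-men}, and the regularity of the drift also enters twice in the rate of~\cite{hao-wu} for distributional drifts and stable noise.

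\noindent\textbf{Notation.}
We write $\jp x=1+|x|$. The closed ball of center $x$ and radius $\rho$ is $B(x,\rho)$, and $B_\rho=B(0,\rho)$. The $\gamma$-H\"older seminorm on a set $O$ is $[w]_O$. The centered Gaussian density with covariance $V$ is $\varphi_V$, and $g_s=\varphi_{sI_d}$. For matrices, $a:a'=\sum_{k,l}a_{kl}a'_{kl}$ and $(\dv a)_k=\sum_l\partial_la_{kl}$. The relation $P\asymp Q$ means $cQ\le P\le CQ$. For densities, $D_{TV}$ is half the $L^1$ distance.

\section{Setting and kernel estimates}

Fix $T>0$ and $\gamma\in(0,1]$. There are two hypotheses.

\noindent\textbf{Data condition.}
\begin{enumerate}
\item[(D$_0$)] $\mu_{data}$ has a density $p_0=p_{data}$, and $M_2:=\E|X_0|^2<\infty$.
\end{enumerate}

\noindent\textbf{Coefficient condition.}
\begin{enumerate}
\item[(F$_\gamma$)] The coefficients are Borel measurable, and $\lambda_0I_d\preceq a\preceq\Lambda_0I_d$ with $\lambda_0>0$. For a constant $C_F$, all $s,t\in[0,T]$, and all $|x-y|\le1$,
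\begin{gather*}
 |A(t)|+|b(t,0)|+|\nabla a(t,x)|\le C_F,\qquad
 |b(t,x)-b(s,x)|\le C_F\jp x|t-s|,\\
 |b(t,x)-b(t,y)|+|\nabla a(t,x)-\nabla a(t,y)|\le C_F|x-y|^\gamma .
\end{gather*}
\end{enumerate}
Both are assumed throughout. The modulus $\omega$ is increasing, and the triangle inequality gives $\omega(s\rho)\le(1+s)\omega(\rho)$ for $s>0$.

\begin{rem}
Constants $C,c>0$ depend only on $d,T,\gamma,C_F,\lambda_0,\Lambda_0$, and never on the data, the grid, or the learned score. For $\gamma>1/2$, condition (F$_\gamma$) implies (F$_{1/2}$), and $\beta$ is the same for both. In proving the upper bound we therefore take $\gamma\le1/2$, so that $2\beta=1+2\gamma\le2$.
\end{rem}

Put $f(t,x)=A(t)x+b(t,x)$. Let $\bar f$ be its spatial convolution with a fixed smooth probability density supported in $B_1$. Then $\bar f$ is Lipschitz in $x$ and $|f-\bar f|\le C$. Let $\theta_{t,s}$ be the flow of $\bar f$ from time $s$ to time $t$, in either order. Gronwall's inequality gives
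\begin{equation}\label{eq:flow}
 |\theta_{t,s}x-\theta_{t,s}y|\asymp|x-y|,\qquad
 \jp{\theta_{t,s}x}\asymp\jp x,\qquad
 |\theta_{t,s}x-x|\le C|t-s|\jp x .
\end{equation}
We quote two results. The first is applied with $\sigma=a^{1/2}$.

\begin{thm}[{Menozzi--Pesce--Zhang~\cite[Theorem~1.2(i),(iv)]{mpz}}]\label{thm:mpz}
Under \textup{(F$_\gamma$)}, equation~\eqref{eq:forward} has a unique weak solution. It has a transition density $\Gamma(s,y,t,x)$ from $(s,y)$ to $(t,x)$, and for $0\le s<t\le T$,
\[
 c\,g_{c(t-s)}(x-\theta_{t,s}y)\le\Gamma,\qquad
 \Gamma+\sqrt{t-s}\,|\nabla_x\Gamma|\le Cg_{C(t-s)}(x-\theta_{t,s}y).
\]
\end{thm}

\begin{thm}[Interior Schauder estimate, measurable in time~\cite{lieberman,dong-zhang}]\label{thm:schauder}
Let $0<\gamma<1$, and let $w$ be a bounded weak solution of
$\partial_tw=\dv(\mathbf a\nabla w+\mathbf cw+\mathbf f)$ in $(-1,0]\times B_1$. Suppose that $\mathbf a$ is uniformly elliptic and that $\mathbf a,\mathbf c,\mathbf f$ are measurable and bounded in $C^\gamma(B_1)$ uniformly in $t$. Then
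\[
 \sup_{-1/4<t\le0}\|w_t\|_{C^{1+\gamma}(B_{1/2})}
 \le C'\Big(\sup|w|+\sup_t\|\mathbf f_t\|_{C^\gamma(B_1)}\Big),
\]
where $C'$ depends only on $d$, $\gamma$, the ellipticity constant, and the norms of $\mathbf a,\mathbf c$.
\end{thm}

Let $p_t$ be the density of $X_t$ and $\mu_t$ its law. Put $e_{s,t}(x)=\int\Gamma(s,y,t,x)\,dy$, $e_t=e_{0,t}$, and $e_0=1$. By Theorem~\ref{thm:mpz}, $e_{s,t}\asymp1$ and $|\nabla e_t|\le Ct^{-1/2}$. As functions of $(t,x)$, after their initial times, $\Gamma$, $p$, and $e$ are continuous weak solutions of
\begin{equation}\label{eq:FP}
 \partial_tw=\dv\big(\tfrac12a\nabla w+(\tfrac12\dv a-f)w\big)
\end{equation}
with locally bounded gradients. We use cylinders that follow the flow:
\[
 Q_\rho(t,x):=\{(t',x'):\ t-\rho^2<t'\le t,\ |x'-\theta_{t',t}x|\le\rho\}.
\]
In the variable $x'-\theta_{t',t}x$, the drift $f$ becomes $f-\bar f(t',\theta_{t',t}x)$. This is bounded in $C^\gamma$ on the cylinder, uniformly in $x$. Rescale and apply Theorem~\ref{thm:schauder} to $w-w_0$, with $w_0$ constant. For a solution $w$ of~\eqref{eq:FP} we obtain
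\begin{equation}\label{eq:schauder}
 \rho\sup_{B(x,\rho/2)}|\nabla w_t|+\rho^{1+\gamma}[\nabla w_t]_{B(x,\rho/2)}
 \le C\Big(\sup_{Q_\rho(t,x)}|w-w_0|+\rho|w_0|\Big).
\end{equation}

The next result compares $\Gamma$ with the frozen kernel
$Z(s,y,t,x):=\varphi_{\int_s^ta(u,x)du}(x-y)$, which has integral one in $y$.

\begin{prop}[Short-time comparison]\label{prop:short}
Let $0\le s<t\le T$, $h=t-s$, and $O=\{x:\sqrt h\jp x\le1\}$. Evaluate $\Gamma$ and $Z$ at $(s,y,t,x)$.
\begin{enumerate}
\item[\textup{(i)}] For $x\in O$, $|\Gamma-Z|\le C\sqrt h\jp x\,g_{Ch}(x-y)$. For all $x$, $|e_{s,t}(x)-1|\le C\sqrt h\jp x$.
\item[\textup{(ii)}] We have
\[
 \int_O\Big(\int|p_s(y)\Gamma-p_t(x)Z|\,dy+\sqrt h\,|\nabla p_t(x)|\Big)dx
 \le C(1+M_2)\,\omega(\sqrt t).
\]
\end{enumerate}
\end{prop}

\begin{proof}
It\^o's formula for $Z(u,X_u,t,x)$, with $u\uparrow t$, gives the parametrix identity
\[
 \Gamma-Z=\int_s^t\!\!\int\Gamma(s,y,u,z)
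 \Big[\tfrac12\big(a(u,z)-a(u,x)\big):\nabla_z^2+f(u,z)\cdot\nabla_z\Big]Z(u,z,t,x)\,dz\,du .
\]
The operator in brackets maps $Z$ to a function bounded by $C\jp x(t-u)^{-1/2}g_{C(t-u)}(x-z)$. The $z$-integral is therefore at most $C\jp x(t-u)^{-1/2}g_{Ch}(x-\theta_{u,s}y)$. For $x\in O$, \eqref{eq:flow} gives $|x-\theta_{u,s}y|\ge c|x-y|-C\sqrt h$, so the flow can be dropped from this bound and from the upper bounds of Theorem~\ref{thm:mpz}. This proves the first claim in (i). The second follows on $O$ by integrating in $y$, and off $O$ from $e_{s,t}\le C$.

By (i) and~\eqref{eq:schauder} with $w_0=1$ and $\rho=\sqrt h/2$, we have $|\nabla e_{s,t}(x)|\le C\jp x$. Write $p_s(y)=(p_s(y)-p_s(x))+p_s(x)$. For $x\in O$, each of
\[
 \int|p_s(y)\Gamma-p_s(x)Z|\,dy,\qquad |p_t(x)-p_s(x)|,\qquad \sqrt h\,|\nabla p_t(x)|
\]
is then bounded by
$C\int|p_s(y)-p_s(x)|g_{Ch}(x-y)\,dy+C\sqrt h\jp xp_s(x)$.
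The integral of this expression in $x$ is at most
\[
 C(1+M_2)\omega(\sqrt h)+C\|p_s-p_0\|_{L^1}.
\]
Take $s=0$ and use Markov's inequality off $O$. This gives $\|p_t-p_0\|_{L^1}\le C(1+M_2)\omega(\sqrt t)$ for every $t$. Inserting this bound at time $s$ proves (ii).
\end{proof}

\section{Regularized score estimates}

Fix a grid and define
\[
 \delta:=(\Delta_{\min}/T)^{d+4},\qquad q_t:=p_t+\delta e_t,\qquad S_t:=\nabla\log q_t .
\]
The function $q$ solves~\eqref{eq:FP} with initial value $p_0+\delta$. It has infinite mass and is used only in the analysis. Its score is regular at a length scale that is smaller than $\sqrt t$ by a power of $\LL$.

\begin{thm}[Uniform score bound]\label{thm:score}
There is $\kappa\in[\LL^{-C},1/2]$ with $\kappa\sqrt T\le1$ such that, with $\ell(t):=\kappa\sqrt t$,
\begin{equation}\label{eq:score}
 |S_t|\le C\ell(t)^{-1},\qquad [S_t]_{\Rd}\le C\ell(t)^{-1-\gamma},\qquad r_1/2\le t\le T.
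\end{equation}
Moreover, $q\asymp q_t(x)$ on $Q_{\ell(t)}(t,x)$ for $t\ge r_1$ and all $x$.
\end{thm}

\begin{proof}
Fix $t\ge r_1/2$ and $x$, and put $\tilde q_{t'}(z)=q_{t'}(\theta_{t',t}(x+z))/q_t(x)$. By Theorem~\ref{thm:mpz} and~\eqref{eq:flow}, there is $C_0\ge1$ such that $\tilde q$ is propagated over any time $u$ by a kernel lying between
\[
 C_0^{-1}u^{-d/2}e^{-C_0|z-z'|^2/u}
 \quad\text{and}\quad
 C_0u^{-d/2}e^{-|z-z'|^2/(C_0u)}.
\]
For $s\le t/2$, let
\[
 \mathcal M(s):=\sup\{e^{-|z|^2/s}\tilde q_{t'}(z):\ t-s\le t'\le t,\ z\in\Rd\}.
\]
After time $r_1/4$ we have $c\delta\le q\le C\Delta_{\min}^{-d/2}$, so $\log\mathcal M(s)\le C\LL$.

Suppose $16C_0s\le t/2$, and put $\mathcal J(\vartheta)=s^{-d/2}\int e^{-\vartheta|z'|^2/s}\tilde q_{t-2s}(z')\,dz'$. Then
\[
 \mathcal M(s)\le C\mathcal J\Big(\frac1{4C_0}\Big),\qquad
 \mathcal J\Big(\frac{C_0}2\Big)\le C,\qquad
 \mathcal J\Big(\frac1{8C_0}\Big)\le C\mathcal M(16C_0s).
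\]
The first inequality uses the upper kernel bound for $u\in[s,2s]$ and $|z-z'|^2\ge|z'|^2/2-|z|^2$. The second uses the lower bound and $\tilde q_t(0)=1$. The third follows from the definition of $\mathcal M$. H\"older's inequality makes $\mathcal J$ log-convex. Hence
\[
 \mathcal M(s)\le C\mathcal M(16C_0s)^{1-c_0},\qquad c_0:=(4C_0^2-1)^{-1}.
\]
Iterate $m=\lceil c_0^{-1}\log\LL\rceil$ times. Since $(1-c_0)^m\LL\le1$, we get $\mathcal M(s)\le C$ for $s\le(16C_0)^{-m}t/2$. Take $\kappa=\min\{\frac12(16C_0)^{-m/2},T^{-1/2}\}$. Then $q\le Cq_t(x)$ on $Q_{\ell(t)}(t,x)$.

Now~\eqref{eq:schauder} with $w_0=0$ gives the first bound in~\eqref{eq:score}. Thus $q_t\asymp q_t(x)$ on $B(x,\ell(t))$, and~\eqref{eq:schauder} gives the second bound for increments up to $\ell(t)/2$. Larger increments are covered by the first bound. Finally let $t\ge r_1$ and $(t',x')\in Q_{\ell(t)}(t,x)$. Integrating $q_{t'}(y)\le q_{t'}(x')e^{C|y-x'|/\ell(t)}$ against $\Gamma(t',y,t,x)\,dy$ gives $q_t(x)\le Cq_{t'}(x')$.
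\end{proof}

The score is smaller where the data density is nearly constant. For $r\in(0,T]$, define
\[
 \varrho_r(y):=\min\Big\{1,\ \sqrt r\jp y+\frac1{q_0(y)}
 \int|p_0(y+\sqrt r\,z)-p_0(y)|\,\jp z^{-d-2}dz\Big\}.
\]
The definition and $\omega(\sqrt r|z|)\le\jp z\omega(\sqrt r)$ give
\begin{equation}\label{eq:rho}
 \varrho_r\ge\ell(r),\qquad \int\varrho_r\,p_0\le C(1+M_2)\,\omega(\sqrt r).
\end{equation}

\begin{prop}[Data-dependent score bound]\label{prop:rho}
Let $\max\{r_1,r/2\}\le t\le r$ and $\ell=\ell(r)$. For all $x,y$,
\[
 \ell\,|S_t(x)|+\ell^{1+\gamma}[S_t]_{B(x,2\ell)}
 \le C\varrho_r(y)\,\jp{(\theta_{0,t}x-y)/\sqrt r}^{d+2}.
\]
\end{prop}

\begin{proof}
Let $P(t,x)$ be the right-hand side without the constant. By Theorem~\ref{thm:score} we may assume $P(t,x)\le c$ for a small $c$. In particular, $\varrho_r(y)<1$. For $t'\in[r/4,r]$,
\[
 q_{t'}(x')-q_0(y)=\int\big(p_0(y')-p_0(y)\big)\Gamma(0,y',t',x')\,dy'
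 +q_0(y)\big(e_{t'}(x')-1\big).
\]
Theorem~\ref{thm:mpz} bounds this kernel by
\[
 Cr^{-d/2}\jp{(\theta_{0,t'}x'-y)/\sqrt r}^{d+2}\jp{(y'-y)/\sqrt r}^{-d-2}.
\]
With Proposition~\ref{prop:short}(i), this shows that $w=q/q_0(y)$ satisfies $|w_{t'}(x')-1|\le CP(t',x')$. Apply~\eqref{eq:schauder} with $w_0=1$ and $\rho=\ell$ at the points of $B(x,2\ell)$. It gives the claimed bound for $\nabla w_t$. On that ball $w_t\ge1/2$, so the bound passes to $S_t=\nabla w_t/w_t$.
\end{proof}

\section{Discrete-time sampler and convergence analysis}

\subsection{Exponential-integrator scheme}

The time reversal of~\eqref{eq:forward} has drift $a\nabla\log p+\dv a-f$~\cite{hau-par}. Let $\Phi(s,t)$ solve $\partial_s\Phi(s,t)=A(s)\Phi(s,t)$ with $\Phi(t,t)=I_d$. Let $\mathbf s_j$ be a Borel estimate of $\nabla\log p_{r_j}$. The sampler starts from $\hat X_n\sim\nu$. For $j=n,\dots,1$, given $\hat X_j=x$, it draws $\hat X_{j-1}$ from the Gaussian law with mean and covariance
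\begin{equation}\label{eq:scheme}
\begin{gathered}
 \Phi(r_{j-1},r_j)x+\int_{r_{j-1}}^{r_j}\Phi(r_{j-1},t)
 \big[a(t,x)\mathbf s_j(x)+\dv a(t,x)-b(r_j,x)\big]dt,\\
 \int_{r_{j-1}}^{r_j}\Phi(r_{j-1},t)\,a(t,x)\,\Phi(r_{j-1},t)^{\mathsf T}dt .
\end{gathered}
\end{equation}
We write $\hat\mu$ for the law of $\hat X_0$. When $a=a(t)$, this is exactly the scheme of~\cite{nakano}, indexed by forward time. The score error is also the one used there:
\[
 L_{\mathrm{rev}}:=\frac1T\sum_{j=1}^nh_j\,
 \E\big|\mathbf s_j(X_{r_j})-\nabla\log p_{r_j}(X_{r_j})\big|^2 .
\]

\subsection{Density-ratio recursion}

Let $\eta_0\in(0,1/3]$ be a parameter, fixed in Section~\ref{sec:stab}. Put $R=\eta_0\Delta_{\max}^{-1/2}$, and assume for now that $R\ge1$. Choose a smooth $\chi$ with $\mathbf 1_{B_R}\le\chi\le\mathbf 1_{B_{2R}}$ and $|\nabla^m\chi|\le CR^{-m}$ for $m=1,2$. Write $\ell_j=\ell(r_j)$. Call step $j$ \emph{fine} if $\sqrt{h_j}\le\eta_0\ell_j$, and \emph{coarse} otherwise. A fine step has $h_j\le r_j/2$, so step $1$ is coarse. Set $\chi_j=\chi$ for fine steps and $\chi_j=0$ for coarse steps.

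Let $K_j(x,y)$ be the transition density of~\eqref{eq:scheme} with $\mathbf s_j=S_{r_j}$. The Markov kernel
\[
 K_j^*(x,y):=q_{r_{j-1}}(y)\,\Gamma(r_{j-1},y,r_j,x)/q_{r_j}(x)
\]
maps $q_{r_j}$ exactly to $q_{r_{j-1}}$. Define nonnegative functions by $u_n=1$ and
\begin{equation}\label{eq:u}
 u_{j-1}(y)\,q_{r_{j-1}}(y)=\int u_j(x)q_{r_j}(x)
 \big[\chi_j(x)K_j(x,y)+(1-\chi_j(x))K_j^*(x,y)\big]dx .
\end{equation}
The defect kernels are
\begin{align*}
 E_{j-1,j}(y,x)&:=\chi_j(x)\Big[\frac{q_{r_j}(x)K_j(x,y)}{q_{r_{j-1}}(y)}-\Gamma(r_{j-1},y,r_j,x)\Big],\\
 E_{ij}(y,x)&:=\int\Gamma(r_i,y,r_{j-1},y')E_{j-1,j}(y',x)\,dy',\qquad i<j-1.
\end{align*}
Equation~\eqref{eq:u} says that $u_{j-1}=\int(\Gamma+E_{j-1,j})u_j\,dx$. Since $\int\Gamma\,dx=1$, iteration gives
\begin{equation}\label{eq:duhamel}
 u_i(y)=1+\sum_{j>i,\ j\text{ fine}}\int E_{ij}(y,x)u_j(x)\,dx .
\end{equation}
For a fine step $j$ and $i<j$, put
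\[
 \lambda_{ij}:=\min\{\ell_j,\sqrt{r_j-r_i}\},\qquad
 \xi_{ij}:=\frac{\sqrt{h_j}}{\lambda_{ij}},\qquad
 \eta_j(y):=\min\big\{\eta_0,\sqrt{h_j}\,(\ell_j^{-1}+\jp y)\big\}.
\]

\subsection{Discretization error}

The gain of a second H\"older exponent comes from the following form of Marchaud's classical inequality. For a given $\lambda>0$, abbreviate $[w]_x:=[w]_{B(x,2\lambda)}$.

\begin{prop}[Increments tested against a H\"older function]\label{prop:corr}
Let $\gamma\le1/2$, let $\zeta$ vanish outside a compact set $O$, and put
$\mathcal B=\int_O[w]_x(\lambda^{-\gamma}|\zeta(x)|+[\zeta]_x)\,dx$. For $0<|z|\le\lambda$,
\[
 \Big|\int\big(w(x+z)-w(x)\big)\zeta(x)\,dx\Big|\le C\mathcal B\,|z|^{2\gamma}\log(2\lambda/|z|).
\]
\end{prop}

\begin{proof}
Call the integral $\Theta(z)$. A change of variables gives
\[
 \Theta(2z)-2\Theta(z)=\int\big(w(x+z)-w(x)\big)\big(\zeta(x-z)-\zeta(x)\big)dx .
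\]
The integrand vanishes unless $x$ or $x-z$ lies in $O$. So this is at most $2\mathcal B|z|^{2\gamma}$ in modulus for $|z|\le\lambda$. Choose $m\ge0$ with $\lambda\le2^m|z|<2\lambda$. Directly, $|\Theta(2^mz)|\le\mathcal B(2^m|z|)^{2\gamma}$. Since $2\gamma\le1$,
\[
 |\Theta(z)|\le2^{-m}|\Theta(2^mz)|+\mathcal B\sum_{k=0}^{m-1}2^{-k}(2^k|z|)^{2\gamma}
 \le(m+1)\mathcal B|z|^{2\gamma}.\qedhere
\]
\end{proof}

\begin{thm}[Main estimate: the one-step defect]\label{thm:defect}
Let $j$ be fine, $0\le i<j$, and $y\in\Rd$. Write $\xi=\xi_{ij}$ and $\eta=\eta_j(y)$. Let $\varrho=\varrho_{r_j}(y)$ if $i=0$, and $\varrho=1$ otherwise. With a constant $C_1$ independent of $\eta_0$,
\begin{align}
 \int|E_{ij}(y,x)|\,\big(1+\jp x/\jp y\big)^2dx&\le C_1\varrho\,\xi^2\eta^\gamma,\label{eq:Eabs}\\
 \Big|\int E_{ij}(y,x)\,dx\Big|&\le C_1\LL\,\varrho\,\xi^2\big(\xi^\gamma\eta^{1+\gamma}+\eta^2\big).\label{eq:Esigned}
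\end{align}
\end{thm}

\begin{proof}
Write $r=r_j$, $h=h_j$, $\ell=\ell_j$, $\lambda=\lambda_{ij}$, and $\tau=r-r_i$. The definitions give
\begin{equation}\label{eq:scales}
 \sqrt h\le\lambda\le\ell\le\varrho\le1,\qquad \sqrt h\le\ell\eta,\qquad \xi/\ell\le\eta/\lambda .
\end{equation}
Put $N(x)=\jp{(\theta_{r_i,r}x-y)/\sqrt\tau}$ and $G(x)=\tau^{-d/2}e^{-N(x)}$. In this proof $x\in B_{2R}$, $z\in\Rd$, $x'=x+z$, and $t\in[r-h,r]$. We use the convention
\[
 P\lesssim Q\quad\Longleftrightarrow\quad|P|\le C\,N(x)^C\,e^{C|z|/\sqrt h}\,Q .
\]
For example, $z\lesssim\sqrt h$. The hidden factors contribute only a constant when integrated against $G(x)\,dx$ and $g_s(z)\,dz$ with $s\le Ch$. They also absorb the cost of chaining local H\"older bounds from $x$ to $x'$. The letter $g$ stands for $g_{C(r-t)}(z)$.

On $B_{2R}$ we have $\sqrt h\jp x\le3\eta_0\le1$, and~\eqref{eq:flow} gives $\jp x\le C\jp yN(x)$. Hence
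\[
 \sqrt h\,(\ell^{-1}+\jp{x'})\lesssim\eta,\qquad |\theta_{t,r}x-x|\le C\sqrt h .
\]
By Theorem~\ref{thm:score}, the ratio of any two of $q_r(x)$, $q_r(x')$, $q_t(x')$ is $\lesssim1$.

\medskip\noindent
Step 1: the frozen coefficients.
With $a=a(t,\cdot)$ and $f=f(t,\cdot)$, set
\begin{gather*}
 F_t=aS_t+\dv a-f,\qquad H_t=\tfrac12(aS_t+\dv a)-f,\qquad U=\log(q_r/q_t),\\
 \hat F_t(x)=\Phi(r-h,t)\big[aS_r+\dv a-A(t)x-b(r,x)\big],\qquad
 \hat a_t=\Phi(r-h,t)\,a\,\Phi(r-h,t)^{\mathsf T},\\
 m=\int_t^r\hat F_s\,ds,\qquad V=\int_t^r\hat a_s\,ds,\qquad
 \mathsf n_t(x,z)=\varphi_{V(x)}(z-m(x))\quad(t<r).
\end{gather*}
Since $\Phi(r-h,r)=I_d-\int_{r-h}^r\Phi(r-h,t)A(t)\,dt$, we have $K_j(x,x+z)=\mathsf n_{r-h}(x,z)$. Use Theorem~\ref{thm:score} if $i>0$ and Proposition~\ref{prop:rho} if $i=0$. At the point $x'$,
\begin{equation}\label{eq:coef}
\begin{gathered}
 S_t\lesssim\varrho/\ell,\qquad \hat F_t,\ H_t\lesssim\eta/\sqrt h,\\
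 [w]_{x'}\lesssim\varrho\,\ell^{-1-\gamma}\quad\text{for }w\in\{S_t,F_t,\hat F_t,H_t,\nabla a\}.
\end{gathered}
\end{equation}
Equation~\eqref{eq:FP} reads $\partial_tq=\dv(qH)$, so $\partial_t\log q=\dv H+H\cdot S$ in distributions. Therefore
\begin{equation}\label{eq:Usmooth}
 g_h*U=\int_t^r\big[\dv(g_h*H_s)+g_h*(H_s\cdot S_s)\big]ds .
\end{equation}
The derivatives of $g_h$ have mean zero, so~\eqref{eq:coef} bounds both $g_h*U$ and $\sqrt h\,\nabla(g_h*U)$ by
$\varrho(\sqrt h/\ell)^{1+\gamma}+\varrho\eta\sqrt h/\ell$, in the sense of $\lesssim$. The H\"older bound on $\nabla U=S_r-S_t$ and the symmetry of $g_h$ give the same bound for $U-g_h*U$ and $\sqrt h\,\nabla(U-g_h*U)$. Hence, at $x'$,
\begin{equation}\label{eq:U}
 U\lesssim\varrho\eta^{1+\gamma},\qquad\nabla U\lesssim\varrho\eta^\gamma/\ell .
\end{equation}
From $\Phi(r-h,t)=I_d+O(h)$ and the time regularity of $b$,
\begin{equation}\label{eq:freeze}
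 \hat F_t-F_t-a\nabla U\lesssim\sqrt h\,\eta\le\varrho\eta^2,\qquad
 \hat a_t-a\lesssim h\le\varrho\eta^2 .
\end{equation}

The matrix $V/(r-t)$ is uniformly elliptic and bounded in $C^{1+\gamma}$. The vector $m(x)/\sqrt{r-t}$ is bounded, is $\lesssim\eta$, and changes by $\lesssim\eta^{1+\gamma}$ between $x$ and $x'$. Taylor expansion in $m$ gives
\begin{equation}\label{eq:exp1}
 \mathsf n_t(x,z)-\big(1-m(x)\cdot\nabla_z\big)\varphi_{V(x)}(z)\lesssim\eta^2g .
\end{equation}
By~\eqref{eq:score}, $q_r(x)/q_r(x')-1+z\cdot S_r(x')\lesssim\eta^{1+\gamma}$. Expanding $V$ and $m$ around $x'$ as well, we obtain
\begin{equation}\label{eq:exp2}
 \frac{q_r(x)}{q_r(x')}\,\mathsf n_t(x,z)-\varphi_{V(x')}(z)-\mathsf o(x',z)\lesssim\eta^{1+\gamma}g,
\end{equation}
where
\[
 \mathsf o(x',z):=-\big[z\cdot S_r(x')+z\cdot\nabla_{x'}+m(x')\cdot\nabla_z\big]\varphi_{V(x')}(z).
\]
This term is odd in $z$ for fixed $x'$, and $\mathsf o\lesssim\eta g$.

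\medskip\noindent
Step 2: the case $h>\tau/2$.
Here $i>0$, $\varrho=1$, and $\xi^2\ge1/2$. First let $i=j-1$. Take $t=r-h$ and $x'=y$, so that $N(x)\le C\jp{z/\sqrt h}$. We have
\[
 \frac{q_r(x)K_j(x,y)}{q_{r-h}(y)}=e^{U(y)}\,\frac{q_r(x)}{q_r(y)}\,\mathsf n_t(x,z).
\]
Since $e^{|U(y)|}\lesssim1$, \eqref{eq:U} gives $e^{U(y)}-1\lesssim\eta^{1+\gamma}$. Also $\varphi_{V(y)}(z)-Z(t,y,r,x)\lesssim\sqrt h\,g$. By~\eqref{eq:exp2} and Proposition~\ref{prop:short}(i),
\begin{equation}\label{eq:near}
 |E_{j-1,j}(y,x)|\le C\eta\,\chi(x)\,g_{Ch}(x-y).
\end{equation}
This proves~\eqref{eq:Eabs}. If $y\notin B_{2R}$, then $\chi(x)\le C|x-y|^2$, and~\eqref{eq:near} also proves~\eqref{eq:Esigned}. If $y\in B_{2R}$, multiply~\eqref{eq:exp2} by
$\chi(x)=\chi(y)-z\cdot\nabla\chi(y)+O(|z|^2)$ and integrate in $z$. The odd terms vanish, so
\[
 \int\chi(x)\frac{q_r(x)K_j(x,y)}{q_{r-h}(y)}\,dx=\chi(y)+O(\eta^{1+\gamma}).
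\]
The function $f\cdot\nabla\chi+\frac12a:\nabla^2\chi$ is bounded by $C$. It\^o's formula therefore gives $\int\chi(x)\Gamma(t,y,r,x)\,dx=\chi(y)+O(h)$, and~\eqref{eq:Esigned} follows.

For $i<j-1$, integrate these two estimates against $\Gamma(r_i,y,r_{j-1},y')\,dy'$. Under this measure $1+\jp{y'}/\jp y$ has bounded moments of every order, and
\begin{equation}\label{eq:eta}
 \eta_j(y')\le\big(1+\jp{y'}/\jp y\big)\,\eta_j(y).
\end{equation}
Both estimates are therefore preserved.

\medskip\noindent
Step 3: a representation when $h\le\tau/2$.
Let $v_t(x)=\Gamma(r_i,y,t,x)/q_t(x)$. Numerator and denominator solve~\eqref{eq:FP} and have locally bounded gradients. The chain rule gives, in the weak sense,
\begin{equation}\label{eq:v}
 \partial_tv=\tfrac12\dv(a\nabla v)+(F-\tfrac12\dv a)\cdot\nabla v .
\end{equation}
We claim that
\begin{equation}\label{eq:vbound}
 q_r(x)\big(\lambda|\nabla v_t(x')|+\lambda^2|\nabla^2v_t(x')|
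 +\lambda^{2+\gamma}[\nabla^2v_t]_{x'}\big)\lesssim G(x).
\end{equation}
On $Q_{\lambda/2}(t,x')$ the time exceeds $r_i+\tau/4$, so $\Gamma(r_i,y,\cdot,\cdot)\lesssim G(x)$. Theorem~\ref{thm:score} gives $q\asymp q_t(x')$ there. Pass to the moving frame and rescale this cylinder to unit size. Estimate~\eqref{eq:schauder} for $\Gamma$ and $q$ shows that the spatial $C^{1+\gamma}$ norm of $v$ on a smaller cylinder is $\lesssim G(x)/q_r(x)$. Equation~\eqref{eq:v} becomes $\partial_tv=\dv(\mathbf a\nabla v)+\mathbf b\cdot\nabla v$, with $\mathbf a$ bounded in $C^{1+\gamma}$ and, by~\eqref{eq:score}, $\mathbf b$ bounded in $C^\gamma$. Let $D^\epsilon$ be the difference quotient in a unit direction $\mathbf e$. Then
\[
 \partial_tD^\epsilon v=\dv\Big(\mathbf a(\cdot+\epsilon\mathbf e)\nabla D^\epsilon v
 +(D^\epsilon\mathbf a)\nabla v
 +\mathbf e\int_0^1(\mathbf b\cdot\nabla v)(\cdot+\vartheta\epsilon\mathbf e)\,d\vartheta\Big).
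\]
Theorem~\ref{thm:schauder} applies uniformly in $\epsilon$ and bounds the $C^{2+\gamma}$ norm of $v$. Covering $B(x',2\lambda)$ by boundedly many smaller balls proves~\eqref{eq:vbound}.

Thus $\partial_tv=\frac12a:\nabla^2v+F\cdot\nabla v$ almost everywhere. By definition,
\[
 E_{ij}(y,x)=\chi(x)q_r(x)\Big[\int v_{r-h}(x+z)\mathsf n_{r-h}(x,z)\,dz-v_r(x)\Big].
\]
Differentiate $t\mapsto\int v_t(x+z)\mathsf n_t(x,z)\,dz$, using
$\partial_t\mathsf n_t=\hat F_t(x)\cdot\nabla_z\mathsf n_t-\frac12\hat a_t(x):\nabla_z^2\mathsf n_t$. This gives
$E_{ij}(y,x)=\int_{r-h}^r\int(I_1+I_2+I_3+I_4)\,dz\,dt$, where, with $\mathsf w=\chi(x)q_r(x)\mathsf n_t(x,z)$,
\begin{align*}
 I_1&=\mathsf w\,\big(\hat F_t(x)-F_t(x)\big)\cdot\nabla v_t(x'),&
 I_2&=\tfrac12\mathsf w\,\big(\hat a_t(x)-a(x)\big):\nabla^2v_t(x'),\\
 I_3&=\mathsf w\,\big(F_t(x)-F_t(x')\big)\cdot\nabla v_t(x'),&
 I_4&=\tfrac12\mathsf w\,\big(a(x)-a(x')\big):\nabla^2v_t(x').
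\end{align*}
By Step~1, both drift differences are $\lesssim\varrho\eta^\gamma/\ell$, and both matrix differences are $\lesssim\sqrt h\le\varrho\eta$. Hence each $I_k$ is $\lesssim\varrho\lambda^{-2}\eta^\gamma Gg$. Since $h\lambda^{-2}=\xi^2$, this proves~\eqref{eq:Eabs}.

\medskip\noindent
Step 4: cancellation.
Fix $t<r$ and put $\mathcal T=\varrho\lambda^{-2}(\xi^\gamma\eta^{1+\gamma}+\eta^2)$. It remains to show $|\iint I_k\,dz\,dx|\le C\LL\mathcal T$ for each $k$. We use two facts. The first follows from~\eqref{eq:scales}:
\begin{equation}\label{eq:rem}
 \frac{\varrho\eta^\gamma}{\ell}\cdot\frac{\xi^{1+\gamma}+\xi\eta+\eta^2}{\lambda}\le2\mathcal T .
\end{equation}
For the second, call a family $\zeta_z(x)$ \emph{admissible} if it vanishes for $x\notin B_{2R}$ and, for some $s\le Ch$,
\[
 |\zeta_z(x)|+\lambda^\gamma[\zeta_z]_x\lesssim\lambda^{-1}(\xi+\eta)\,G(x)\,g_s(z).
\]
For such a family, any $w$ listed in~\eqref{eq:coef}, and $|\vartheta|\le1$,
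\begin{equation}\label{eq:star}
 \int\Big|\int\big(w(x+\vartheta z)-w(x)\big)\zeta_z(x)\,dx\Big|dz
 \le C\LL\,\frac{\varrho\,h^\gamma(\xi+\eta)}{(\ell\lambda)^{1+\gamma}}\le C\LL\mathcal T .
\end{equation}
Indeed, for $|\vartheta z|\le\lambda$ use Proposition~\ref{prop:corr} and $\rho^{2\gamma}\log(2\lambda/\rho)\le C\LL(\rho^{2\gamma}+h^\gamma)$. For $|\vartheta z|>\lambda$ use~\eqref{eq:coef} directly, with $|z|^\gamma\le\lambda^{-\gamma}|z|^{2\gamma}$. The last inequality in~\eqref{eq:star} follows from $h^\gamma(\ell\lambda)^{-\gamma}\le\xi^\gamma\eta^\gamma$ and $(\xi+\eta)/\ell\le2\eta/\lambda$.

Let $\psi=\chi q_r\nabla v_t$. By~\eqref{eq:score} and~\eqref{eq:vbound},
\begin{equation}\label{eq:psi}
 |\psi(x)|+\lambda|\nabla\psi(x)|+\lambda^{1+\gamma}[\nabla\psi]_x\lesssim\lambda^{-1}G(x).
\end{equation}

\emph{Terms $I_1$ and $I_2$.}
The bound for $I_2$ is immediate from~\eqref{eq:freeze}. For $I_1$, Taylor's formula and $m\lesssim\sqrt h\,\eta$ give
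\[
 \int\mathsf w\,\nabla v_t(x')\,dz-\psi(x)\lesssim\lambda^{-1}(\xi^{1+\gamma}+\xi\eta)G .
\]
Put $\zeta=\dv(a\psi)$, so that $|\zeta|+\lambda^\gamma[\zeta]_x\lesssim\lambda^{-2}G$. By~\eqref{eq:freeze}, \eqref{eq:rem}, and integration by parts,
\[
 \iint I_1=-\int U\,(\zeta-g_h*\zeta)-\int(g_h*U)\,\zeta+O(\mathcal T).
\]
By~\eqref{eq:U}, the first integral is $O(\varrho\eta^{1+\gamma}\xi^\gamma\lambda^{-2})$. Insert~\eqref{eq:Usmooth} in the second. The term $H_s\cdot S_s$ contributes $O(\varrho\eta^2\lambda^{-2})$. The other term equals
\[
 \frac1h\int_t^r\!\!\iint\big(H_s(x-z)-H_s(x)\big)\cdot h\nabla g_h(z)\,\zeta(x)\,dx\,dz\,ds .
\]
The family $h\nabla g_h(z)\zeta(x)$ is admissible, so~\eqref{eq:star} applies.

\emph{Term $I_3$.}
By~\eqref{eq:exp1} and~\eqref{eq:vbound}, $\mathsf w\nabla v_t(x')=\mathsf c_0+\mathsf c_1+\mathsf c_2$, where
\[
 \mathsf c_0=\psi(x)\varphi_{V(x)}(z),\qquad
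 \mathsf c_1=\big[(\chi q_r\nabla^2v_t)(x)\,z-\psi(x)\,m(x)\cdot\nabla_z\big]\varphi_{V(x)}(z),
\]
and $\mathsf c_2\lesssim\lambda^{-1}(\xi^{1+\gamma}+\xi\eta+\eta^2)Gg$. Inequality~\eqref{eq:rem} handles $\mathsf c_2$. The family $\mathsf c_1$ is admissible by~\eqref{eq:coef}, \eqref{eq:vbound}, and~\eqref{eq:psi}, so~\eqref{eq:star} handles it. The function $\mathsf c_0$ is even in $z$. We may therefore replace the increment of $F_t$ by half its symmetric second difference. For each $z$,
\begin{multline*}
 \int\big(F_t(x+z)+F_t(x-z)-2F_t(x)\big)\cdot\mathsf c_0\,dx\\
 =-\int_0^1\!\!\int\big(F_t(x+\vartheta z)-F_t(x-\vartheta z)\big)\cdot(z\cdot\nabla_x)\mathsf c_0\,dx\,d\vartheta .
\end{multline*}
The family $(z\cdot\nabla_x)\mathsf c_0$ is admissible by~\eqref{eq:psi}, and~\eqref{eq:star} applies again.

\emph{Term $I_4$.}
Replace $\mathsf w$ by $\chi(x')q_r(x')\varphi_{V(x')}(z)$. The difference vanishes unless $x$ or $x'$ lies in $B_{2R}$. By~\eqref{eq:exp2} and $|\chi(x)-\chi(x')|\le C|z|$, the replacement costs $C\sqrt h\,\eta\lambda^{-2}\le C\mathcal T$. Now take $(x',z)$ as integration variables. The new weight is even in $z$, and
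\[
 a(x'+z)+a(x'-z)-2a(x')=\int_0^1z\cdot\big(\nabla a(x'+\vartheta z)-\nabla a(x'-\vartheta z)\big)d\vartheta .
\]
The family $z\otimes(\chi q_r\nabla^2v_t)(x')\,\varphi_{V(x')}(z)$ is admissible. Estimate~\eqref{eq:star} with $w=\nabla a$ completes the proof of~\eqref{eq:Esigned}.
\end{proof}

\subsection{Stability of the density ratio}\label{sec:stab}

We have $\lambda_{ij}\ge\kappa\sqrt{r_j-r_i}$ and $\sum_{j>i}h_j/(r_j-r_i)\le1+\log(T/h_{i+1})\le\LL$. Hence
\[
 \sum_{j>i,\ j\text{ fine}}\xi_{ij}^2\le\Xi:=\kappa^{-2}\LL .
\]
We now fix $\eta_0:=\min\{1/3,(2C_1\Xi)^{-1/\gamma}\}$, so that $\eta_0\ge\LL^{-C}$. Since $\omega(\rho)\ge\rho$ and $1/2\le\beta\le1$,
\begin{equation}\label{eq:Delta}
 \Delta_{\max}\le C\Delta_{\max}^\beta\le C\ed .
\end{equation}

\begin{prop}[Domination and terminal accuracy]\label{prop:stab}
If $R\ge1$, then $u_i\le2$ for all $i$, and
\[
 \int|u_0-1|\,p_0\le(1+M_2)\LL^C\ed .
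\]
\end{prop}

\begin{proof}
Let $\bar\eta_i$ be the maximum of $\eta_j$ over fine $j>i$, or zero if there is none. We prove by downward induction that
\begin{equation}\label{eq:induct}
 u_i\le2,\qquad|u_i-1|\le4C_1\Xi\LL\,\bar\eta_i^{\,1+\gamma}.
\end{equation}
Both hold for $i=n$. Suppose they hold for all indices above $i$. Then~\eqref{eq:duhamel} and~\eqref{eq:Eabs} give $u_i\le1+2C_1\Xi\eta_0^\gamma\le2$. Next write $u_j=1+(u_j-1)$ in~\eqref{eq:duhamel}. By~\eqref{eq:Esigned}, the constant part contributes at most $2C_1\Xi\LL\bar\eta_i^{\,1+\gamma}$. By~\eqref{eq:Eabs}, \eqref{eq:eta}, and $\bar\eta_j\le\bar\eta_i$, the rest contributes at most $C_1\Xi\eta_0^\gamma\le1/2$ times the claimed bound. This proves~\eqref{eq:induct}.

Repeat this splitting for $i=0$, now keeping the factors $\varrho_{r_j}$. Here $\xi_{0j}=\sqrt{h_j}/\ell_j\le\eta_j$, so both parts have order $1+2\gamma=2\beta$:
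\[
 |u_0(y)-1|\le C\Xi\LL\sum_{j\text{ fine}}\xi_{0j}^2\,\varrho_{r_j}(y)\,\bar\eta_{j-1}(y)^{2\beta}.
\]
Moreover,
\[
 \varrho_{r_j}(y)\,\bar\eta_{j-1}(y)^{2\beta}
 \le2\kappa^{-2}\varrho_{r_j}(y)\max_{k\ge j}(h_k/r_k)^\beta+2\Delta_{\max}^\beta\jp y^2 .
\]
By~\eqref{eq:rho}, \eqref{eq:Delta}, and the monotonicity of $\omega$, the integral of the right-hand side against $p_0$ is at most $C\kappa^{-2}(1+M_2)\ed$. Summing over $j$ gives the result.
\end{proof}

\subsection{End-to-end convergence bound}

\begin{thm}[Total-variation convergence]\label{thm:main}
Assume \textup{(D$_0$)} and \textup{(F$_\gamma$)} with $\gamma\in(0,1]$. For every grid, every initial law $\nu$, and all Borel score fields, the output of~\eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
 D_{TV}(\mu_{data},\hat\mu)\le D_{TV}(\nu,\mu_T)+\sqrt{\Lambda_0TL_{\mathrm{rev}}}
 +(1+M_2)\,\LL^C\max_{1\le j\le n}\Big(\frac{h_j}{r_j}\Big)^\beta\omega(\sqrt{r_j}).
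\end{equation}
Here $\beta$, $\omega$, and $\LL$ are defined in~\eqref{eq:defs}, and $C$ depends only on $d,T,\gamma,C_F,\lambda_0,\Lambda_0$.
\end{thm}

\begin{proof}
Markov kernels contract TV, so we may take $\nu=\mu_T$. If $R<1$, then $\Delta_{\max}>\eta_0^2\ge\LL^{-C}$. By~\eqref{eq:Delta}, the bound is then trivial for a large enough exponent. Assume $R\ge1$. Since $n\le T/\Delta_{\min}$ and $R\le\Delta_{\min}^{-1/2}$,
\begin{equation}\label{eq:tiny}
 n\sqrt\delta\,R^d\le C\Delta_{\min}\le C\ed .
\end{equation}

\medskip\noindent
Step 1: a killed chain.
Let $\bar X$ be the chain with kernels $K_j$ started from $\mu_T$, and let
\[
 \mathcal A_j:=\{x\in B_R:\ p_{r_j}(x)\ge\sqrt\delta\,e_{r_j}(x)\},\qquad1\le j\le n.
\]
Send the chain to a cemetery state according to three rules:
\begin{itemize}
\item it is killed before step $j$ if its position is outside $\mathcal A_j$;
\item after a coarse step from $x$ to $y$, it survives with probability $\min\{1,K_j^*(x,y)/K_j(x,y)\}$;
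\item it is killed at the end if its position is outside $B_R$.
\end{itemize}
On $\mathcal A_j$, the surviving kernel is at most the kernel in~\eqref{eq:u}. Also $p_T\le q_T$. By induction, the surviving density at index $j$ is at most $u_jq_{r_j}\le2q_{r_j}$. On $\mathcal A_j$ this is at most $4p_{r_j}$.

\medskip\noindent
Step 2: the probability $\mathsf P$ of being killed.
By~\eqref{eq:score}, the mean increment of $\bar X$ in step $j$ is at most $Ch_j(\jp{\bar X_j}+\ell_j^{-1})$. Its covariance is $O(h_j)$, and $\sum_jh_j/\ell_j\le2\sqrt T/\kappa$. The inequalities of Doob and Gronwall give $\E\max_j|\bar X_j|^2\le C(M_2+\kappa^{-2})$. The chain therefore leaves $B_R$ with probability at most $(1+M_2)\LL^C\Delta_{\max}$.

On $B_R\setminus\mathcal A_j$ we have $q_{r_j}\le C\sqrt\delta$. These sets together remove mass at most $Cn\sqrt\delta R^d$.

The second rule removes, in a coarse step $j$, mass at most
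\[
 \int_{B_R}\!\int\big|q_{r_j}(x)K_j(x,y)-q_{r_{j-1}}(y)\Gamma(r_{j-1},y,r_j,x)\big|\,dy\,dx .
\]
Replacing $q$ by $p$ costs $C\delta R^d$. A comparison of means and covariances gives
\[
 \|K_j(x,\cdot)-Z(r_{j-1},\cdot,r_j,x)\|_{L^1}\le C\sqrt{h_j}\,\big(\jp x+|S_{r_j}(x)|\big).
\]
Also $p_{r_j}|S_{r_j}|\le|\nabla p_{r_j}|+C\delta r_j^{-1/2}$. By Proposition~\ref{prop:short}(ii), the removed mass is at most $C(1+M_2)\omega(\sqrt{r_j})+C\delta R^d$. A coarse step has $h_j/r_j>(\kappa\eta_0)^2\ge\LL^{-C}$, so $\omega(\sqrt{r_j})\le\LL^C\ed$. There are at most $\LL^C$ coarse steps, because $\sum_jh_j/r_j\le\LL$. With~\eqref{eq:Delta} and~\eqref{eq:tiny}, we conclude that
\[
 \mathsf P\le(1+M_2)\LL^C\ed .
\]

\medskip\noindent
Step 3: the learned score.
Apply the same killing rules to $\hat X$. Let $\mathsf D$ be the TV distance between the laws of the two killed chains. From a point $x$, their Gaussian steps have the same covariance $\Sigma=\int\Phi a\Phi^{\mathsf T}dt$. Their means differ by $\mathsf m=\int\Phi a\,(S_{r_j}-\mathbf s_j)\,dt$. By Cauchy--Schwarz, the relative entropy of the steps is
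\[
 \tfrac12\mathsf m^{\mathsf T}\Sigma^{-1}\mathsf m\le\tfrac12\Lambda_0h_j|S_{r_j}(x)-\mathbf s_j(x)|^2 .
\]
Use the chain rule for relative entropy along the killed $\bar X$, the bound $4p_{r_j}$ from Step~1, and Pinsker's inequality. They give
\[
 \mathsf D^2\le\Lambda_0\sum_jh_j\int_{\mathcal A_j}|S_{r_j}-\mathbf s_j|^2p_{r_j}.
\]
On $\mathcal A_j$ and at time $r_j$, we have $|\nabla\log p-S|=\delta|eS-\nabla e|/p\le C\sqrt\delta/\ell_j$. Minkowski's inequality yields
\[
 \mathsf D\le\sqrt{\Lambda_0TL_{\mathrm{rev}}}+C\kappa^{-1}\sqrt{n\delta}.
\]

\medskip\noindent
Step 4: conclusion.
For a Borel set $O$, the killed $\bar X$ ends in $O$ with probability at least $1-\mathsf P-\int_{B_R\setminus O}u_0q_0$. Since $q_0=p_0+\delta$,
\[
 \hat\mu(O)\ge\mu_{data}(O)-\mathsf P-\mathsf D-\int|u_0-1|\,p_0-C\delta R^d .
\]
Steps~2--3, Proposition~\ref{prop:stab}, and~\eqref{eq:tiny} now give~\eqref{eq:main}.
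\end{proof}

\begin{rem}[Limitations]
The exponent $C$ is not explicit and depends on $d$ and $T$. The logarithm involves the smallest step, so $\LL=O(\log n)$ requires steps bounded below by a power of $1/n$. On a uniform grid, when all hypotheses of~\cite{nakano} hold, the half-order bound proved there is better by this logarithmic factor. The case $\gamma=0$ is not covered.
\end{rem}

\subsection{Sharpness of the rates}

Let $J_1=\int|\nabla p_0|^2/p_0$ be the Fisher information of the data. The lower bounds hold with additive noise and bounded $J_1$. A first-order lower bound for Gaussian data and standard variance-preserving schedules appears in~\cite{jiao}. The Gaussian computation below is its elementary counterpart for arbitrary grids.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $T=1$, $A=0$, $a=I_d$, and $\gamma\in(0,1]$. There are constants $c,C>0$, depending only on $d$ and $\gamma$, with the following properties.
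\begin{enumerate}
\item[\textup{(i)}] Let $d\ge2$. For every grid with $n$ steps and $\Delta_{\max}\le1/4$, there are a drift satisfying \textup{(F$_\gamma$)} with $C_F\le C$ and data with $M_2+J_1\le C$ such that the exact-score sampler started from $\mu_T$ has
\[
 D_{TV}(\mu_{data},\hat\mu)\ge c\,n^{-\beta}/\log n .
\]
\item[\textup{(ii)}] Let $b=0$. For every grid with $h_1\le c$, there are data with $M_2+J_1\le C$ such that, for all score fields and all $\nu$,
\[
 D_{TV}(\mu_{data},\hat\mu)\ge c\sqrt{h_1/\log(1/h_1)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Steps~1--3 prove (i) for $\gamma\le1/2$. Step~4 treats the remaining claims.

\medskip\noindent
Step 1: the model.
We prescribe the reverse process. For $k\ge1$ and a small constant $\epsilon_0$, put $\epsilon=\epsilon_0k^{-\gamma}$, $\alpha=\epsilon/k$, and
\[
 F(y)=\epsilon\,(-\sin ky_1,\cos ky_1,0,\dots,0),\qquad
 \Pi(y)=e^{2\alpha\cos ky_1}.
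\]
The field $F$ is bounded in $C^\gamma$ uniformly in $k$, and $\frac12\Delta\Pi=\dv(F\Pi)$. Let $dY=F(Y)\,dt+dW$ on $[-1,1]$, with density $\rho_t$. Start it from the probability density
\[
 \rho_{-1}=\Pi w,\qquad
 w(y)\propto\int_0^1\exp\Big(-\sqrt{1+|y+2\pi\vartheta\mathbf e_1/k|^2}\Big)d\vartheta .
\]
The periodization of $w$ in $y_1$, with period $2\pi/k$, does not depend on $y_1$. Hence $kY^1_t$ modulo $2\pi$ is stationary, with density proportional to $e^{2\alpha\cos(\cdot)}$. In particular,
\begin{equation}\label{eq:stat}
 \E\cos kY_t^1=\alpha+O(\alpha^2),\qquad|\E\cos2kY^1_t|\le\alpha .
\end{equation}

At time $-1$ we have $\rho\asymp e^{-|y|}$ and
$\partial_t\rho=\Pi(\frac12\Delta w+(\nabla\log\Pi-F)\cdot\nabla w)=O(e^{-|y|})$.
The functions $\rho$ and $\partial_t\rho$ are propagated by the same time-homogeneous kernel. By Theorem~\ref{thm:mpz}, both bounds persist on $[-1,1]$. By~\eqref{eq:schauder}, both functions have $C^{1+\gamma}(B(y,1))$ norm $O(e^{-|y|})$ for $t\in[0,1]$. Therefore
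\[
 b(t,\cdot):=\nabla\log\rho_{1-t}-F
\]
is bounded in $C^\gamma$ and Lipschitz in time, uniformly in $k$. The density $p_{data}:=\rho_1$ has $M_2+J_1\le C$. The curve $p_t=\rho_{1-t}$ solves~\eqref{eq:FP} with this bounded drift, so it is the forward marginal density. Since $\nabla\log p_t-b=F$, the exact-score sampler is the Euler scheme $\hat Y$ for $Y$ on $[0,1]$. Write $t_i=1-r_{n-i}$ for its nodes and $\Delta_i=t_{i+1}-t_i$.

\medskip\noindent
Step 2: the bias in the second coordinate.
Put $x_i=k^2\Delta_i/2$ and $\Theta_i=k\hat Y^1_{t_i}$. With independent standard normal variables $Z_i$,
\[
 \Theta_{i+1}=\Theta_i-2\alpha x_i\sin\Theta_i+\sqrt{2x_i}\,Z_i .
\]
We have $|\E\cos2\Theta_{i+1}|\le e^{-4x_i}(|\E\cos2\Theta_i|+4\alpha x_i)$. By~\eqref{eq:stat} and induction, $|\E\cos2\Theta_i|\le\alpha$ for all $i$. Taylor's formula and $2\sin^2\Theta=1-\cos2\Theta$ give
\[
 \E\cos\Theta_{i+1}=e^{-x_i}\big[\E\cos\Theta_i+\alpha x_i+O(\alpha^2(x_i+x_i^2))\big].
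\]
Because $e^{-x}(x+x^2)\le2(1-e^{-x})$, the remainders accumulate to $O(\alpha^2)$. Thus $\E\cos\Theta_i=\alpha(1-d_i)+O(\alpha^2)$, where
\[
 d_i=\sum_{l<i}\Psi(x_l)\,e^{-k^2(t_i-t_{l+1})/2},\qquad\Psi(x)=1-(1+x)e^{-x}.
\]
The function $\Psi$ is nonnegative and increasing. Comparing with~\eqref{eq:stat},
\begin{equation}\label{eq:bias}
 \E Y_1^2-\E\hat Y_1^2=\epsilon\alpha\Big(\sum_i\Delta_id_i+O(\alpha)\Big),
\end{equation}
where superscripts on $Y$ and $\hat Y$ denote coordinates.

\medskip\noindent
Step 3: the frequency.
Let $\mathcal N(h)$ be the number of steps of length at least $h$. Some $h\in[1/(4n),1]$ satisfies
\[
 \mathcal N(h)-1\ge\tfrac1{16}\big(h^{-1/2}+n^{-1/2}h^{-3/2}\big).
\]
Otherwise $1=\int_0^{\Delta_{\max}}\mathcal N(h)\,dh\le\frac14+\frac14+\frac{2+4}{16}<1$. Take $k=h^{-1/2}$. All but at most one of the steps with $\Delta_l\ge h$ have $t_{l+1}\le1-h$. For each of these, $\Psi(x_l)\ge\Psi(1/2)$ and
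\[
 \sum_{i>l}\Delta_ie^{-(t_i-t_{l+1})/(2h)}\ge\int_0^he^{-s/(2h)}ds\ge h/2 .
\]
Hence $\sum_i\Delta_id_i\ge c(h^{1/2}+(nh)^{-1/2})$. Since $\alpha\le\epsilon_0h^{1/2}$, the first term absorbs the remainder in~\eqref{eq:bias} when $\epsilon_0$ is small. Also $\epsilon\alpha=\epsilon_0^2h^{1/2+\gamma}$. The bias is therefore at least $ch^\gamma n^{-1/2}\ge cn^{-\beta}$.

Both second coordinates equal $Y_0^2$ plus a standard normal variable plus a bounded variable, so they have uniformly exponential tails. Truncating at level $C\log n$ changes their means by at most a quarter of this lower bound. The truncated coordinate is a test function bounded by $C\log n$, and (i) follows.

\medskip\noindent
Step 4: the remaining cases.
For (i) with $\gamma>1/2$, take $b=0$ and $\mu_{data}=N(0,I_d)$. Write the variance of a coordinate of $\hat X_j$ as $1+r_j+\mathsf d_j$. Then $\mathsf d_n=0$ and
\[
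 \mathsf d_{j-1}=\Big(\frac{1+r_{j-1}}{1+r_j}\Big)^2\mathsf d_j+\frac{h_j^2}{1+r_j}.
\]
Thus $\mathsf d_0\ge\frac18\sum_jh_j^2\ge1/(8n)$, and the TV error is at least $c/n$.

For (ii), take $p_{data}(x)=g_1(x)(1+\sin(kx_1)/(2k))$ with $k^2=2h_1^{-1}\log(1/h_1)$. Then $M_2+J_1\le C$ and $\int\sin(kx_1)\,d\mu_{data}\ge1/(5k)$. The last step of the sampler adds independent $N(0,h_1I_d)$ noise. Hence $|\int\sin(kx_1)\,d\hat\mu|\le e^{-k^2h_1/2}=h_1$, which is at most $1/(10k)$ for small $h_1$.
\end{proof}

\section{Specializations}

\subsection{Data of fractional smoothness}

Rough data limit the rate on a uniform grid. Grading the grid toward the data removes this limit.

\begin{cor}[Uniform and graded grids]\label{cor:besov}
Assume \textup{(D$_0$)} and \textup{(F$_\gamma$)}. Suppose that $\omega(\rho)\le J\rho^\alpha$ for $\rho\le\sqrt T$, with $\alpha\in(0,1]$. Then $\ed\le J\Delta_{\max}^{\alpha/2}$ on every grid. On the grid $r_j=T(j/n)^m$ with $m=2\beta/\alpha$,
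\[
 D_{TV}(\mu_{data},\hat\mu)\le D_{TV}(\nu,\mu_T)+\sqrt{\Lambda_0TL_{\mathrm{rev}}}
 +(1+M_2)\,J\,m\,\frac{(2+m\log n)^C}{n^{\beta}} .
\]
\end{cor}

\begin{proof}
Since $h_j\le r_j$ and $\beta\ge\alpha/2$, we have $(h_j/r_j)^\beta r_j^{\alpha/2}\le h_j^{\alpha/2}$. On the graded grid, $m\ge1$, $h_j/r_j\le m/j$, and $r_j^{\alpha/2}=T^{\alpha/2}(j/n)^\beta$. Also $\Delta_{\min}=Tn^{-m}$. Apply Theorem~\ref{thm:main}.
\end{proof}

For example, the uniform distribution on a ball has infinite Fisher information and satisfies the hypothesis with $\alpha=1$.

\subsection{The linear-plus-bounded class}

Conditions (D) and (F) of~\cite{nakano} imply $M_2+J_1<\infty$ and (F$_1$). The next corollary therefore applies under those two conditions alone. It includes the variance-preserving and variance-exploding models treated there.

\begin{cor}[First order with learned scores]\label{cor:first}
Assume \textup{(F$_\gamma$)} with $\gamma\ge1/2$ and $M_2+J_1<\infty$. On every grid, $\ed\le(1+\sqrt{J_1})\Delta_{\max}^{1/2}$. On the grid $r_j=T(j/n)^2$,
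\[
 D_{TV}(\mu_{data},\hat\mu)\le D_{TV}(\nu,\mu_T)+\sqrt{\Lambda_0TL_{\mathrm{rev}}}
 +(1+M_2)(1+\sqrt{J_1})\,\frac{(2+\log n)^C}{n}.
\]
\end{cor}

\begin{proof}
Cauchy--Schwarz gives $\|\nabla p_0\|_{L^1}\le\sqrt{J_1}$, so $\omega(\rho)\le(1+\sqrt{J_1})\rho$. Apply Corollary~\ref{cor:besov} with $\alpha=\beta=1$.
\end{proof}

The grading cannot be omitted. By Theorem~\ref{thm:lower}(ii), the worst-case error on the uniform grid, over data with bounded $M_2+J_1$, is at least $c(n\log n)^{-1/2}$.

\section{Conclusion}

With an $L^2$-accurate score and a graded grid, the exponential integrator has TV order $\min\{1,1/2+\gamma\}$ up to logarithms. This holds for state-dependent noise and unbounded H\"older drift, and the exponent is optimal over grids for $d\ge2$. The optimal exponent for $d=1$ and $\gamma<1/2$, the removal of the logarithms, and explicit dependence on the dimension are not settled here.

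\end{document}
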